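\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A cube-root bound on the fleet size in routing between capacitated depots: a subset sum approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eshragh, Esmaeilbeigi and Middleton bounded the fleet in split delivery routing with $n$ capacitated depots, vehicle capacity $q$ and total demand $\Delta$ by a quantity that is at most $2\Delta/q+n$. We determine how far such a bound extends when a vehicle may start at one depot and deliver to another. Distances are symmetric and metric, and loads are integers. For $2\le n\le\Delta$, we construct instances in which every shortest plan uses at least $\frac17\big(\Delta/q+\min\{n^2,n^{2/3}\Delta^{1/3}\}\big)$ vehicles, and we prove that this is the worst case up to a factor $O(\log^6 n)$. For $q\ge n^3$, the worst-case ratio of the required fleet to their bound is exactly $n-1$. For a suitably large $q$, this ratio is attained in the Euclidean plane.
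\end{abstract}

\noindent\textbf{\textit{Keywords---}} Number of vehicles; Capacitated depots; Inter-depot routes; Subset sums

\section{Introduction}\label{sec:intro}

Many exact methods for vehicle routing must be told in advance how many vehicles an optimal solution may need. We determine the worst-case value of this number, up to logarithmic factors, for split delivery problems in which routes may run between different depots. Our setting is the following:
\begin{itemize}
\item \texttt{M1}: All vehicles have capacity $q$. Demands, capacities and collected quantities are integers.
\item \texttt{M2}: A vehicle drives one route. It starts empty at any depot and ends at any depot, where it unloads everything it has collected.
\item \texttt{M3}: Each of the $n$ depots has a limit on the total quantity it receives.
\item \texttt{M4}: Distances are symmetric and obey the triangle inequality, and total length is minimized.
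\end{itemize}

For one depot and total demand $\Delta$, fleet bounds of about $2\Delta/q$ appear in \citet{labbe} and \citet{archetti}. The closest work to ours is that of \citet{eem}, who sharpen these bounds and extend them to capacitated depots. Their closed-form bound $B$ is at most $2\Delta/q+n$. For routes that return to their starting point, the leading term leaves little room for improvement. If the depot is the center of a star whose leaves have demand $\lceil(q+1)/2\rceil$, every leaf gets a vehicle of its own.

The scope of the bound is a more delicate matter. \citet{eem} assume that a vehicle delivers to a single depot, and they point out that this allows it to start from a different one. Routes of this kind also occur in the models of \citet{crevier} and \citet{kek}. The bound further assumes that no two loads fit in one vehicle, which is motivated by merging routes under the triangle inequality. Under \texttt{M2}, two routes ending at the same depot can indeed be merged, by driving one of them backwards. So $B$ remains valid if no depot has a binding capacity. However, the merged route unloads elsewhere, and \texttt{M3} may forbid this. The theorem of \citet{eem}, being conditional, is not affected. The question is whether a bound of similar size holds when merging is obstructed in this way.

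We show that it does not. There are instances in which no depot holds more than one vehicle load, so that $B=n$, and yet every shortest plan uses $n(n-1)$ vehicles. This is the exact maximum for such depots, and it occurs even in the Euclidean plane. For all $q$ and $2\le n\le\Delta$, Theorem~\ref{thm:main} shows that the worst-case fleet is
\[
\frac{\Delta}{q}+\min\{n^2,\;n^{2/3}\Delta^{1/3}\}
\]
up to a factor between $1/7$ and $O(\log^6 n)$. Consequently, the factor by which $B$ must be enlarged is $\min\{n,q^{1/3}\}$, again up to $O(\log^6 n)$. We know of no earlier worst-case analysis of the fleet under \texttt{M1}--\texttt{M4}.

The examples use loads from a short interval of large integers, a familiar device for avoiding coincidences among subset sums \citep[see][]{cfp}. Most of the work lies in proving that the examples cannot be substantially improved. We have to find many simultaneous mergers that leave the intake of every depot exactly unchanged. A related problem, orienting a weighted graph with prescribed imbalances modulo a prime, is studied by \citet{esperet}. Their theorem assumes edge-connectivity quadratic in the prime, whereas we need equality over the integers with degrees near the square root of the weights. We use the subset sum theorem of \citet{sv} to build an absorbing structure in the sense of \citet{rrs}. The structure is placed in an expander, found by a density argument in the style of \citet{ks}.

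Section~\ref{sec:notation} fixes notation. Section~\ref{sec:large} gives the basic example and the exact ratio for large vehicles. Section~\ref{sec:general} treats all values of the parameters, and Section~\ref{sec:conclusion} lists some open questions.

\section{Notation}\label{sec:notation}

An instance consists of depots $1,\dots,n$ with positive integer capacities $c_1,\dots,c_n$, and demand points with total demand $\Delta$, all in a metric space. We assume that $1\le\Delta\le\sum_j c_j$. A \emph{plan} is a collection of routes, each with load between $1$ and $q$, that collects all demand and delivers at most $c_j$ to depot $j$. Several routes may share a demand point. We write $m^\star$ for the least number of routes in a shortest plan, and $F(n,q,\Delta)$ for the maximum of $m^\star$ over all instances with the given parameters.

Let $\pi(x)$ be the largest number of integers from $\{1,\dots,q\}$, repetitions allowed, that have sum $x$ and of which any two have sum greater than $q$. The bound of \citet{eem} is
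\[
B=\max\Big\{\sum_{j}\pi(x_j)\;:\;\sum_j x_j\le\Delta,\ x_j\in\{0,\dots,c_j\}\Big\}.
\]
It follows from the definition that $B\ge\Delta/q$ and $B\ge\min\{n,\Delta\}$, and that $B\le n$ if all $c_j\le q$. We write $R(n,q)$ for the supremum of $m^\star/B$ over instances with $n$ depots and vehicle capacity $q$.

The \emph{route graph} of a plan is a bipartite multigraph with two copies of each depot, an \emph{origin} and a \emph{destination}. A route from $i$ to $j$ is an edge between origin $i$ and destination $j$, and its load is the weight of the edge. A \emph{trail} is a walk without repeated edges, and its weight is the sum of its edge weights.

An \emph{arrangement} of such a graph is a partition of its edges into nonempty trails, each of which ends at a destination. The \emph{excess} of a destination $u$ is the total weight of the trails ending at $u$, minus the total weight of the edges incident with $u$. A \emph{regrouping} is an arrangement in which every excess is zero and some trail has at least two edges.

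A graph on $v$ vertices is an \emph{$\eta$-expander} if at least $\eta|S|$ edges leave every vertex set $S$ with $|S|\le v/2$. For a function $b$ on vertices, $b(S)=\sum_{u\in S}b(u)$. Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute.

\section{Large vehicles}\label{sec:large}

We begin with what survives of the merging argument.

\begin{lemma}\label{lem:merge}
Let $G$ be the route graph of a shortest plan with $m^\star$ routes.
\begin{itemize}
\item[(a)] No subgraph of $G$ has a regrouping in which every trail has weight at most $q$.
\item[(b)] Any two parallel edges have total weight greater than $q$.
\item[(c)] For each $w\le q/2$, the edges of weight $w$ form a forest.
\item[(d)] A route from $j$ to $j$ and any other route ending at $j$ have total load greater than $q$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let one vehicle follow each trail. It drives the corresponding routes in order, backwards where necessary, and skips intermediate depots and repeated visits. By \texttt{M4} the total length does not increase. Every depot receives the same quantity as before, and the number of routes decreases, a contradiction.

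Two parallel edges form a closed trail at their destination, so (a) implies (b). A cycle of edges of weight $w$ can be directed and cut at its destinations into trails of weight $2w$. One such trail ends at each destination on the cycle, so this is a regrouping, and (a) implies (c). If (d) failed, one vehicle could drive the other route and then the closed one.
\end{proof}

\begin{proposition}\label{prop:easy}
If $n\ge2$, then $m^\star\le(n-1)B$ and $m^\star\le 2\Delta/q+n(n-1)$.
\end{proposition}

\begin{proof}
In the plan of Lemma~\ref{lem:merge}, consider a set of routes ending at $j$, any two of which have total load at most $q$. By (b) their origins are distinct, and by (d) none starts at $j$ unless the set is a singleton. Such a set therefore has at most $n-1$ members.

Let $x_j$ be the quantity delivered to $j$. Partition the routes ending at $j$ into as few groups of total load at most $q$ as possible. Any two groups together exceed $q$, so there are at most $\pi(x_j)$ groups. Hence $m^\star\le(n-1)\sum_j\pi(x_j)\le(n-1)B$. Similarly, at most $n-1$ routes of load at most $q/2$ end at each depot, and there are at most $2\Delta/q$ other routes.
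\end{proof}

The examples rest on a packing problem with only one solution.

\begin{lemma}\label{lem:rigid}
Let $k$ and $r$ be positive integers, and let $a_j=rk+j$ for $j=1,\dots,k$. Suppose that $r$ items of each size $a_j$ are packed into $k$ bins, where bin $j$ has capacity $ra_j$. Then bin $j$ contains exactly the items of size $a_j$.
\end{lemma}

\begin{proof}
Since $(r+1)a_1>r^2k+rk=ra_k$, no bin holds more than $r$ items. So every bin holds exactly $r$. Bin $1$ must then hold the $r$ smallest items, bin $2$ the $r$ smallest of the rest, and so on.
\end{proof}

\begin{proposition}\label{prop:block}
Let $k\ge2$ and $q\ge k^2$. There is an instance $I_k$ with $k$ depots, each of capacity less than $k^3$, and total demand less than $k^4$, in which every shortest plan has $k(k-1)$ routes.
\end{proposition}

\begin{proof}
Put $r=k-1$, $a_j=rk+j\le k^2$ and $c_j=ra_j$. For each ordered pair $(i,j)$ of distinct depots, join $i$ to $j$ by a separate path of three unit edges. We call this path a \emph{road of type $j$}. Its two inner vertices have demands $1$ and $a_j-1$. Distances are shortest path distances in the resulting network. Sending one vehicle along each road of type $j$ to depot $j$ gives a plan of length $3k(k-1)$.

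Regard the routes of an arbitrary plan as walks in the network. Each excursion of a walk into the interior of a road has length at least $2$. Thus a road with two or more excursions contributes at least $4$ to the total length. If a road has only one excursion, that excursion visits both demand points. It has length at least $3$, with equality only if it goes straight from one end to the other. In a shortest plan, therefore, each road is traversed exactly once, by a vehicle that collects all of its demand.

By Lemma~\ref{lem:rigid}, the routes ending at $j$ use only roads of type $j$. These roads form a star with center $j$. A walk in this star that ends at $j$ and repeats no road consists of one road. So every road has its own route.
\end{proof}

For example, $I_3$ has depot capacities $14$, $16$ and $18$. With $q=18$ we get $B=3$ and $m^\star=6$. In general, Propositions~\ref{prop:easy} and~\ref{prop:block} give
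\begin{equation}\label{eq:exact}
R(n,q)=n-1\qquad\text{for } n\ge2 \text{ and } q\ge n^3 .
\end{equation}
In the shortest plan for $I_k$, each depot sends out as many vehicles as it receives. The example is therefore unaffected by a requirement that every depot recover its stock of vehicles. If we allow larger numbers, it can also be drawn in the plane.

\begin{proposition}\label{prop:plane}
For every $n\ge2$ there are a capacity $q$ and an instance in the Euclidean plane with all $c_j\le q$, $B=n$ and $m^\star=n(n-1)$.
\end{proposition}

\begin{proof}
Place the depots with no three on a line. For each ordered pair $(i,j)$ of distinct depots, bend the segment from $i$ to $j$ slightly to obtain a polygonal arc of type $j$. We can arrange that any two arcs have finitely many common points, and that arcs of type $j$ meet only at $j$. Cut the arcs at all common points, and subdivide further until every type has the same number $r$ of pieces. The pieces are the edges of a plane graph $\Gamma$, whose total length we denote by $\Lambda$. Let $a_j=rn+j$, and mark one interior point of each edge.

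For each positive integer $t$ we define an instance. Place unit demands on $\Gamma$ so that every point of $\Gamma$ is within distance $1/t$ of one of them, and let $D-1$ be their number. Give each marked point of type $j$ the demand $Da_j$. Put $c_j=Dra_j+D-1$ and $q=\max_jc_j$. Then $B=n$, and following the arcs gives a plan of length at most $\Lambda$. By Proposition~\ref{prop:easy}, it suffices to rule out that $m^\star<n(n-1)$ for every $t$.

Suppose that this were so, and take a shortest plan with $m^\star$ routes for each $t$. Parametrize the routes at constant speed on $[0,1]$. By the Arzel\`a--Ascoli theorem, along a subsequence the number of routes and their end depots are fixed, and the routes converge uniformly. The limit curves cover $\Gamma$ and have total length at most $\Lambda$.

The length of a curve is the integral of its multiplicity with respect to one-dimensional Hausdorff measure \citep[Theorem 2.10.13]{federer}. Hence the limit curves stay in $\Gamma$ and together visit almost every point of it exactly once. They begin and end at vertices. A curve that entered an edge and left it by the same end would cover an interval twice, as would two traversals of an edge. So the limit curves are trails that partition the edges of $\Gamma$.

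In particular, each marked point lies on one limit curve and has positive distance from the others. For large $t$ in the subsequence, its whole demand is collected by the corresponding route. Since $\lfloor c_j/D\rfloor=ra_j$, Lemma~\ref{lem:rigid} shows that the trails ending at $j$ consist of exactly the edges of type $j$. These edges form $n-1$ paths that meet only at $j$, so at least $n-1$ trails end at $j$. This holds for every $j$, a contradiction.
\end{proof}

\section{Arbitrary vehicles}\label{sec:general}

In $I_k$, loads of size about $W=k^2$ allow about $\sqrt W$ routes per depot that cannot be merged. We now show that $\sqrt W$ is the limit, up to logarithmic factors, whenever $W$ is somewhat smaller than $q$. We use three known results.

\begin{itemize}
\item \texttt{T1} \citep{sv}: There is a constant $C_0$ such that, if $A\subseteq\{1,\dots,N\}$ and $|A|\ge C_0\sqrt N$, then the subset sums of $A$ contain an arithmetic progression with $N$ terms.
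\item \texttt{T2} \citep{haxell}: Let $(\mathcal F_i)_{i\in I}$ be finitely many finite families of nonempty sets of size at most $\ell$. Suppose that, for every nonempty $J\subseteq I$, no set of size at most $(2\ell-1)(|J|-1)$ meets all members of $\bigcup_{i\in J}\mathcal F_i$. Then we can choose pairwise disjoint sets, one from each family.
\item \texttt{T3} \citep{bf,karp}: If every column of a real matrix $M$ has $\ell_1$-norm at most $\tau$, then for every vector $\lambda$ with entries in $[0,1]$ there is a $0/1$ vector $\lambda'$ with $\|M(\lambda'-\lambda)\|_\infty\le\tau$.
\end{itemize}

The first lemma turns the progression of \texttt{T1} into an interval, by the standard method of filling in residue classes \citep[compare][]{cfp}.

\begin{lemma}\label{lem:sums}
There is a constant $C_1$ with the following property. Let $U$ and $\rho\ge2U$ be positive integers, and let $A\subseteq\{1,\dots,2U\}$. Suppose that, for each integer $d\ge2$, at least $C_1\sqrt\rho$ elements of $A$ are not divisible by $d$. Then there is an integer $z\ge\rho$ such that every integer in $[z-\rho,z+\rho]$ is a subset sum of $A$.
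\end{lemma}

\begin{proof}
Put $N=4\rho$ and $a=\lceil C_0\sqrt N\rceil$, and choose $C_1$ so that $C_1\sqrt\rho\ge2a$. Take $A'\subseteq A$ of size $a$. By \texttt{T1}, its subset sums contain $x,x+d,\dots,x+(N-1)d$ for some $x\ge0$ and $d\ge1$. From $(N-1)d\le2Ua$ we get $d\le a$.

We now select elements of $A\setminus A'$ one at a time. Let $S$ be the set of residues modulo $d$ of the subset sums of the selected elements, initially $\{0\}$. Suppose that $S$ misses a residue. The integers that translate $S$ onto itself are then the multiples of some $d'\ge2$. At least $a$ elements of $A\setminus A'$ are not divisible by $d'$, and selecting any unused one enlarges $S$. Since $d\le a$, we can continue until all residues are covered, which takes at most $d-1$ selections.

Each residue thus has a representative in $[0,2Ud]$ that is a subset sum of $A\setminus A'$. Adding these representatives to the progression, we obtain every integer in $[x+2Ud,\,x+(N-1)d]$. This interval has length $(4\rho-1-2U)d\ge2\rho$.
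\end{proof}

The second lemma is a variant of a result of \citet{bhhs}. Its proof follows their use of \texttt{T2}.

\begin{lemma}\label{lem:paths}
Let $P$ be an $\eta$-expander on $v\ge2$ vertices with $\eta>0$ and maximum degree at most $D$. Put $\ell=2\lceil(2D/\eta)\log v\rceil$. Consider a list of pairs of vertices, repetitions allowed, in which each vertex belongs to at most $t$ pairs. If $8\ell t\le\eta$, then the pairs can be joined by edge-disjoint paths with at most $\ell$ edges each.
\end{lemma}

\begin{proof}
Pairs with equal ends need no edges, so we discard them. Let $J$ be a nonempty sublist and $Z$ a set of at most $2\ell|J|$ edges. By \texttt{T2}, it suffices to find a pair in $J$ at distance at most $\ell$ in $P-Z$. Since $|J|\le tv/2$, we have $|Z|\le\eta v/8$.

Let $X$ be a maximal vertex set, possibly empty, such that $|X|\le v/2$ and at most $\eta|X|/2$ edges of $P-Z$ leave $X$. Expansion gives
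\[
|X|\le 2|Z|/\eta\le\min\{v/4,\;|J|/(2t)\}.
\]
Hence some pair in $J$ has both ends outside $X$.

Let $Y$ be a ball in $P-Z$ around either end, and put $Y'=Y\setminus X$. If $|Y'|\le v/4$, the maximality of $X$ shows that more than $\eta|Y'|/2$ edges of $P-Z$ go from $Y'$ to vertices outside $X\cup Y'$. Increasing the radius by one then multiplies $|Y'|$ by at least $1+\eta/(2D)$. Once $v/4<|Y|\le v/2$, at least $\eta|Y|-|Z|\ge\eta|Y|/2$ edges of $P-Z$ leave $Y$, so $|Y|$ grows by the same factor. As $(1+\eta/(2D))^{\ell/2}\ge v$, both balls of radius $\ell/2$ have more than $v/2$ vertices, and they meet.
\end{proof}

The next lemma is the main step. Its proof links the destinations along a binary tree, using trails that can shift any small integer amount between a child and its parent. Setting up these trails disturbs the intakes. We remove most of the disturbance by merging pairs of other edges, and the links absorb the remainder exactly.

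\begin{lemma}\label{lem:key}
There are constants $n_0$ and $C_2\ge2$ with the following property. Let $n\ge n_0$ and $W\ge1$, and put $L=\log n$ and $K=\lceil L^9\sqrt W\rceil$. Let $G$ be a simple bipartite graph with $n$ origins, $n$ destinations and at least $nK$ edges. Suppose that the weights are integers in $[W,2W)$, and that the edges of each weight form a forest. Then some subgraph of $G$ has a regrouping whose trails have at most $C_2L^2$ edges each.
\end{lemma}

\begin{proof}
Throughout, $n$ is sufficiently large. Since $G$ is simple, $K\le n$ and so $W\le n^2$. Keep exactly $nK$ edges, and split each vertex of degree $d$ into $\lceil d/K\rceil$ vertices of degree at most $K$. The new graph has at most $4n$ vertices. It is still simple, and each weight still gives a forest. A regrouping of one of its subgraphs yields a regrouping of a subgraph of $G$.

\medskip\noindent\textbf{Step 1: An expander with few divisibility constraints.}
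Among the subgraphs of the new graph with at least one edge, choose $H$ to maximize
\[
\frac ev\Big(\frac gv\Big)^{1/L},
\]
where $e$ and $v$ are the numbers of edges and vertices and $g$ is the greatest common divisor of the weights. From now on $e$, $v$ and $g$ refer to $H$. The whole graph has value at least $(K/4)(4n)^{-1/L}\ge K/16$, while $(g/v)^{1/L}\le W^{1/L}\le4$. Hence $e/v\ge K/64$.

By maximality, a subgraph of $H$ on $s$ vertices whose weights are all divisible by $dg$ has at most
\begin{equation}\label{eq:max}
e\,(s/v)^{1+1/L}\,d^{-1/L}
\end{equation}
edges. Put $h=K/(128L)$, and note that $1-2^{-1/L}\ge1/(2L)$. If $|S|\le v/2$, we apply \eqref{eq:max} with $d=1$ to $S$ and to its complement. This shows that at least $(e/v)|S|(1-2^{-1/L})\ge h|S|$ edges leave $S$, so $H$ is an $h$-expander.

Divide all weights of $H$ by $g$, which does not affect regroupings. Taking $s=v$ in \eqref{eq:max}, we obtain
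\begin{equation}\label{eq:div}
\text{for each } d\ge2, \text{ at least } hv \text{ edges of } H \text{ have weight not divisible by } d.
\end{equation}
Let $U\le2W$ be the least weight, so that all weights lie in $[U,2U)$.

Since $H$ is simple with minimum degree at least $h\ge2$, it has at least two destinations. Place the destinations at the nodes of an auxiliary rooted binary tree of depth at most $\log v$. Let $T_u$ consist of $u$ and its descendants. Each destination belongs to at most $L+3$ of the sets $T_u$.

\medskip\noindent\textbf{Step 2: Partitioning the edges.}
Put $p=L^{-2}$ and $\sigma=L^{-6}$. We partition the edges of $H$ into two spanning subgraphs $H_1,H_2$ and sets $A_u$, one for each destination $u$ other than the root. Independently, each edge goes to $H_1$ with probability $p$, to each $A_u$ with probability $\sigma/v$, and otherwise to $H_2$. The last probability is at least $1/2$. We claim that the following can be achieved simultaneously.
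\begin{itemize}
\item[(i)] $H_1$ is a $(ph/2)$-expander with maximum degree at most $2pK$.
\item[(ii)] $H_2$ is an $(h/4)$-expander.
\item[(iii)] Each $A_u$ has at most $2\sigma K$ edges, and each vertex meets at most $2\sigma K$ edges of $\bigcup_uA_u$.
\item[(iv)] For each $u$ and $d\ge2$, the edges of $A_u$ have at least $\sigma h/4$ distinct weights not divisible by $d$.
\end{itemize}
In (iv) it suffices to consider $d\le2U$. By the forest condition, a weight $w$ occurs on $n_w<v$ edges. It therefore appears in $A_u$ with probability $1-(1-\sigma/v)^{n_w}\ge\sigma n_w/(2v)$, independently for different $w$. By \eqref{eq:div}, the count in (iv) has mean at least $\sigma h/2$.

Every condition in (i)--(iv) now has one of two forms. Either a sum of independent indicators with mean at least $a$ must be at least $a/2$, or such a sum with mean at most $a$ must be at most $2a$. By Chernoff's bounds, the condition fails with probability at most $\exp(-a/8)$. We always have $a\ge\sigma h/2\ge L^2/256$, and for the edges leaving a set of size $s$ we have $a\ge sL^2/256$. There are at most $(4n)^s$ sets of size $s$, and $n^{O(1)}$ other conditions. The total failure probability tends to zero, which proves the claim.

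\medskip\noindent\textbf{Step 3: Linking each destination to its parent.}
Let $f\in A_u$. We require a path $P_f$ from the origin end of $f$ to $u$, and a path $P'_f$ from the destination end of $f$ to the parent of $u$. By (iii), and because the tree is binary, each vertex is an end of at most $t=8\sigma K$ required paths. We apply Lemma~\ref{lem:paths} to $H_1$ with $\eta=ph/2$ and $D=2pK$. Here
\[
D/\eta=512L,\qquad \ell=O(L^2),\qquad 8\ell t=O(K/L^4),\qquad \eta=K/(256L^3).
\]
So all these paths can be chosen edge-disjoint in $H_1$, with at most $\ell$ edges each.

The edge $f$ can be placed in front of either path. We call $f$ \emph{down} if we use the trails $fP_f$ and $P'_f$, and \emph{up} if we use $P_f$ and $fP'_f$. Empty trails are omitted. Switching $f$ from down to up moves its weight from the excess of $u$ to the excess of its parent, and changes no other excess.

Put $\rho=\lceil UL^2\rceil$. Then $\sqrt\rho=O(L\sqrt W)$, while $\sigma h/4\ge L^2\sqrt W/512$. By (iv) and Lemma~\ref{lem:sums}, there is an integer $z_u\ge\rho$ such that the total weight of the down edges of $A_u$ can be made any integer in $[z_u-\rho,z_u+\rho]$. Initially we make it $z_u$. Every edge of $H$ not used so far forms a trail on its own, ending at its destination.

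This defines an arrangement of $H$. Let $b(u)$ be the excess of $u$. The excesses sum to zero, and the edges left on their own contribute nothing to them. At most $6\sigma K$ of the other trails end at $u$, and those trails together with all the remaining linking trails use at most $2pK+2\sigma K$ edges incident with $u$. Thus
\begin{equation}\label{eq:excess}
|b(u)|\le2U\big(6\sigma K(\ell+1)+2pK+2\sigma K\big)=O(UK/L^2).
\end{equation}

\medskip\noindent\textbf{Step 4: Approximate balance.}
Define an integer function $y$ on the destinations by $y(T_u)=\lfloor b(T_u)/U\rfloor$ for all $u$, and put $y=0$ on the origins. The values of $y$ sum to zero. Since $u$ has at most two children, $|y(u)-b(u)/U|\le2$, so \eqref{eq:excess} gives $|y(u)|\le h/4$. For every vertex set $S$ we then have
\[
|y(S)|\le(h/4)\min\{|S|,v-|S|\},
\]
which by (ii) is at most the number of edges of $H_2$ leaving $S$. By the integral max-flow min-cut theorem, we can direct some edges of $H_2$ so that out-degree minus in-degree equals $y$ at every vertex.

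At each origin, pair the incoming edges with the outgoing edges. This produces edge-disjoint directed paths of two edges between destinations, which we call \emph{hops}. To \emph{merge} a hop is to replace its two one-edge trails by the hop itself. If the first edge has weight $w$, this moves an excess of $w$ from the start of the hop to its end.

Assign to such a hop the fraction $U/w\in[0,1]$. If every hop acted with its fraction, the excess would become $b-Uy$, whose sum over each $T_u$ lies in $[0,U)$. Consider the matrix that records the effect of merging each hop on each of these sums. Its columns have $\ell_1$-norm at most $4U(L+3)$. By \texttt{T3}, we can merge a set of hops so that the resulting excess $b'$ satisfies
\[
|b'(T_u)|\le U+4U(L+3)<\rho\qquad\text{for all } u.
\]

\medskip\noindent\textbf{Step 5: Exact balance.}
For each $u$ other than the root, choose the down edges of $A_u$ afresh, with total weight $z_u-b'(T_u)$. This makes the total excess of $T_u$ zero. It does not affect any other subtree, since every other subtree contains both or neither of $u$ and its parent. The total excess of the whole tree is always zero. Hence all subtree sums vanish, and so do all excesses.

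As $z_u-b'(T_u)>0$, some edge $f$ is down. The path $P_f$ joins an origin to a destination, so $fP_f$ has at least two edges. We have obtained a regrouping of $H$ whose trails have at most $\ell+1=O(L^2)$ edges.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{\texttt{M1}--\texttt{M4}}. There is an absolute constant $C$ such that, for all $q\ge1$ and $2\le n\le\Delta$,
\[
\frac17\Big(\frac\Delta q+\mu\Big)\;\le\;F(n,q,\Delta)\;\le\;C\Big(\frac\Delta q\log^2n+\mu\log^6n\Big),
\qquad\text{where } \mu=\min\{n^2,\;n^{2/3}\Delta^{1/3}\}.
\]
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Write $F=F(n,q,\Delta)$. Since $F\ge\Delta/q$, it suffices to show that $F\ge\mu/6$. If feasible instances are placed sufficiently far apart, no route of a shortest plan meets two of them, so their values of $m^\star$ add up. In particular, $n$ isolated depots with positive demands show that $F\ge n$.

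Put $\kappa=\mu/n=\min\{n,(\Delta/n)^{1/3}\}$. If $\kappa\le3$, then $F\ge n\ge\mu/3$. Otherwise let $k=\lceil\kappa\rceil-1$, so that $3\le k<\kappa\le n$. If $q<k^2$, then $F\ge\Delta/q\ge n\kappa^3/\kappa^2=\mu$.

If $q\ge k^2$, take $s=\lfloor(n-1)/k\rfloor$ distant copies of $I_k$. They use $sk\ge\max\{k,n-k\}\ge n/2$ depots, and their demand is less than $sk^4\le n\kappa^3\le\Delta$. At least one depot is left over. Place the remaining depots far away, give them capacity $\Delta$, and put the remaining demand near them in units of one. By Proposition~\ref{prop:block},
\[
m^\star\ge sk(k-1)\ge n(\kappa-2)/2\ge\mu/6 .
\]

\noindent\textbf{Upper bound.} Note that $\mu\ge n$. If $\mu=n^2$ or $n<n_0$, the bound follows from Proposition~\ref{prop:easy}. Otherwise, take the route graph of a shortest plan with $m^\star$ routes, and put $L=\log n$. Divide its edges into classes with weights in $[W,2W)$, for $W=1,2,4,\dots$.

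The classes with $W>q/(2C_2L^2)$ together contain at most $2C_2L^2\Delta/q$ edges. In any other class the weights are at most $q/2$. By Lemma~\ref{lem:merge}(b) and (c), such a class is a simple graph in which each weight gives a forest. Moreover, each of its trails with at most $C_2L^2$ edges has weight at most $q$. By Lemma~\ref{lem:merge}(a) and Lemma~\ref{lem:key}, the class has fewer than $2nL^9\sqrt W$ edges.

Put $W_0=(\Delta/(nL^9))^{2/3}$. Summing a geometric series, those of these classes with $W\le W_0$ contain at most $7nL^9\sqrt{W_0}=7\mu L^6$ edges. The classes with $W>W_0$ contain at most $\Delta/W_0=\mu L^6$ edges. Altogether, $m^\star\le2C_2L^2\Delta/q+8\mu L^6$.
\end{proof}

\begin{corollary}\label{cor:ratio}
For $n\ge2$ and $q\ge1$,
\[
\tfrac16\min\{n,q^{1/3}\}\;\le\;R(n,q)\;\le\;O\big(\min\{n,q^{1/3}\}\log^6n\big).
\]
\end{corollary}

\begin{proof}
Put $\kappa=\min\{n,q^{1/3}\}$. If $\Delta<n$, then $m^\star\le\Delta\le B$. Otherwise $B\ge n$ and $B\ge\Delta/q$. Then $n^2\le nB$ and $n^{2/3}\Delta^{1/3}\le q^{1/3}B$, so $\mu\le\kappa B$. The upper bound now follows from Theorem~\ref{thm:main}.

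An instance with $\Delta=1$ shows that $R(n,q)\ge1$, so for the lower bound we may assume $\kappa\ge3$. Let $k=\lfloor\kappa\rfloor$, take $\lfloor n/k\rfloor$ distant copies of $I_k$, and place any remaining depots far away with capacity $1$. All depot capacities are at most $q$, so $B\le n$, whereas $m^\star\ge n(k-1)/2\ge n\kappa/6$.
\end{proof}

Table~\ref{tab:summary} lists the regimes of Theorem~\ref{thm:main}. The theorem also holds when split deliveries are forbidden, with the maximum taken over feasible instances. Indeed, merging creates no new splits, and the shortest plans in the lower bound have none.

\begin{table}[h]
\centering
\caption{The worst-case fleet for $2\le n\le\Delta$, up to a factor $O(\log^6n)$}\label{tab:summary}
\begin{tabular}{@{}ll@{}}
\toprule
Total demand & Order of $F(n,q,\Delta)$\\
\midrule
$\Delta\le\min\{n^4,\;nq^{3/2}\}$ & $n^{2/3}\Delta^{1/3}$\\
$n^4\le\Delta\le n^2q$ & $n^2$\\
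$\Delta\ge\min\{n^2q,\;nq^{3/2}\}$ & $\Delta/q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under \texttt{M1}--\texttt{M4}, no fleet bound of order $\Delta/q+n$ is valid. The bound of \citet{eem} must be multiplied by exactly $n-1$ when $q\ge n^3$, by \eqref{eq:exact}, and in general by $\min\{n,q^{1/3}\}$ up to a factor $O(\log^6n)$. The obstruction is arithmetic. A merger moves load between depots, and when every depot is full, the moves must cancel exactly.

We have not determined whether the logarithmic factors in Theorem~\ref{thm:main} are necessary. The factor on $\Delta/q$ comes from the length of the trails in Lemma~\ref{lem:key}, so a version of that lemma with trails of bounded length would remove it. Proposition~\ref{prop:plane} gives no estimate of the demand it needs, and the dependence on $\Delta$ in the Euclidean plane remains open. Finally, our results concern plans of exactly minimum length. It is natural to ask how quickly the required fleet shrinks when a small increase in length is allowed.

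\end{document}
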